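# A short proof of the O(n³ log n) bound for the robust vertex centdian problem on tree networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the minmax regret vertex centdian problem on a tree with $n$ vertices, fixed non-negative vertex weights and interval edge lengths. Seyyedi Ghomi and Baroughi (2024) stated that it can be solved in $O(n^3\log n)$ time. We give a short, self-contained proof. First, for each triple of vertices, we describe a worst case scenario by two numbers. Next, we compute these numbers in linear time. Finally, a centroid search finds a robust solution after evaluating the maximum regret of $O(\log n)$ vertices.

**Keywords** Minmax regret · Centdian location problem · Tree networks · Interval edge lengths

## 1 Introduction

A median of a network minimizes the total weighted distance to the clients, and a center minimizes the largest weighted distance. A centdian minimizes a combination of the two objectives (Halpern, 1978). When the data are only known to lie in intervals, the minmax regret criterion asks for a location whose largest possible loss, compared with the best location in hindsight, is smallest.

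Averbakh (2003) proved that uncertain edge lengths make the minmax regret center and median problems NP-hard on general networks. On weighted trees, Averbakh and Berman (2000) solved the center problem in $O(n^6)$ time, and Burkard and Dollani (2002) reduced this to $O(n^3\log n)$. Conde (2008) treated the centdian problem on trees with uncertain weights.

Seyyedi Ghomi and Baroughi (2024) studied the vertex centdian problem on trees with interval edge lengths. Their main result, Lemma 3.14 of that paper, is an $O(n^3\log n)$ time bound. Their argument passes to a binary tree and assumes that the weights are non-decreasing along a prescribed numbering of the vertices. It then runs through fourteen numbered statements, with cases on subtree weights and on the positions of critical vertices. The edge lengths it prescribes are endpoints of their intervals. Remark 3.5 below shows that such scenarios do not suffice in general.

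Here we prove the same bound from three lemmas, for arbitrary trees and arbitrary non-negative weights. The main observation is that, once three vertices are fixed, all length above the lower bounds can be pushed to the ends of two paths. This helps the center part and the median part of the regret at once, so no cases arise.

The proof relies on no outside result, but several of its ideas have been used before. Fixing a critical vertex and shortening the irrelevant edges goes back to Averbakh and Berman (2000). For sink location on paths, Higashikawa et al. (2015) and Golin and Sandeep (2020) shifted uncertain vertex weights until only one or two remain free, and Lemma 3.1 is an analogue for edge lengths. The centroid search is standard in minmax regret location (Averbakh & Berman, 2003), and Tsou et al. (2024, Lemma 7 and Algorithm 1) used it in the same form for broadcasting with interval edge weights. Convexity of distances along paths of a tree is classical (Dearing et al., 1976).

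Section 2 states the problem. Section 3 determines the worst case scenarios and proves the time bound. Section 4 concludes.

## 2 Problem statement

Let $T=(V,E)$ be a tree with $n$ vertices. Every vertex $u$ has a weight $w_u\ge 0$, and every edge $e$ has an interval $[l^-(e),l^+(e)]$ with $0\le l^-(e)\le l^+(e)$. A *scenario* $s$ chooses a length $l^s(e)$ in each interval, and $S$ is the set of all scenarios. We write $P[x,y]$ for the edge set of the path between $x$ and $y$. Its length is $d^s(x,y)$ under $s$, and $d^-(x,y)$ when all edges are at their lower bounds. Put

$$
f_c(x,s)=\max_{u\in V}w_u d^s(x,u),\qquad f_m(x,s)=\sum_{u\in V}w_u d^s(x,u),\qquad f=f_c+f_m .
$$

The *robust vertex centdian problem* is to find a vertex $x$ minimizing the maximum regret

$$
R(x)=\max_{y\in V}\,\max_{s\in S}\,\bigl[f(x,s)-f(y,s)\bigr]. \tag{1}
$$

Taking $y=x$ shows that $R(x)\ge0$. A vertex $y$ attaining the maximum in (1) is called a *witness* for $x$. As usual, arithmetic operations and comparisons take unit time.

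We assume that $V^+=\{v\in V:w_v>0\}$ is non-empty, since otherwise every vertex is optimal. For $v\in V^+$ define

$$
R_v^s(x,y)=w_vd^s(x,v)+\sum_{u\in V}w_u\bigl(d^s(x,u)-d^s(y,u)\bigr)-f_c(y,s). \tag{2}
$$

Then $f(x,s)-f(y,s)=\max_{v\in V^+}R^s_v(x,y)$, and so

$$
R(x)=\max_{y\in V}\,\max_{v\in V^+}\,\max_{s\in S}R_v^s(x,y). \tag{3}
$$

Any $y$ attaining this maximum is a witness for $x$.

## 3 Worst case scenarios and solution of the robust centdian problem

In Sects. 3.1 and 3.2 we fix $x,y\in V$ and $v\in V^+$, not necessarily distinct, and solve the innermost problem in (3). In Sect. 3.3 we minimize over $x$.

### 3.1 Worst case scenarios of a triple of vertices

Let $m$ be the vertex at which the path from $v$ first meets the path between $x$ and $y$. Put

$$
P=P[x,y],\qquad Q=P[v,m].
$$

These edge sets are disjoint, and either may be empty. The *capacity* of an edge $e$ is $l^+(e)-l^-(e)$, and its *excess* under $s$ is $l^s(e)-l^-(e)$. Both notions extend to edge sets by summation. Let $A$ and $B$ be the capacities of $P$ and $Q$. For $u\in V$, let $a_u$ and $b_u$ be the capacities of $P\setminus P[y,u]$ and $Q\setminus P[y,u]$, and let $d_u=d^-(y,u)$. We write $(t)_+=\max\{t,0\}$.

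For $\alpha\in[0,A]$ and $\beta\in[0,B]$, the scenario $s(\alpha,\beta)$ is built as follows:

1. Start with every edge at its lower bound.
2. Walk along $P$ from $x$ and distribute a total excess $\alpha$, filling each edge to capacity before using the next.
3. Walk along $Q$ from $v$ and distribute a total excess $\beta$ in the same way.

**Lemma 3.1** *If a scenario $s$ has excess $\alpha$ on $P$ and excess $\beta$ on $Q$, then $R_v^s(x,y)\le R_v^{s(\alpha,\beta)}(x,y)$.*

**Proof** Let $p_u$ and $q_u$ be the excesses of $P\cap P[y,u]$ and $Q\cap P[y,u]$ under $s$. The rest of $P$ holds at most $a_u$, and the rest of $Q$ holds at most $b_u$. Hence

$$
p_u\ge(\alpha-a_u)_+,\qquad q_u\ge(\beta-b_u)_+ . \tag{4}
$$

The path $P[x,v]$ consists of $P\setminus P[y,v]$ and $Q$. An edge of $P$ lies on exactly one of $P[x,u]$ and $P[y,u]$, while any other edge lies on both or on neither. Therefore

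$$
\begin{aligned}
d^s(x,v)&=d^-(x,v)+\alpha-p_v+\beta,\\
d^s(x,u)-d^s(y,u)&=d^-(x,u)-d_u+\alpha-2p_u,\\
d^s(y,u)&\ge d_u+p_u+q_u .
\end{aligned} \tag{5}
$$

For the scenario $s(\alpha,\beta)$, equality holds in (4) for every $u$, because $P\setminus P[y,u]$ and $Q\setminus P[y,u]$ are initial segments of the two walks. Equality also holds in the last line of (5), because there is no excess outside $P\cup Q$.

Thus replacing $s$ by $s(\alpha,\beta)$ does not decrease the first two quantities in (5) and does not increase the third. Since the weights are non-negative, it does not decrease (2). □

### 3.2 Computing a worst case scenario

We now find a best $\beta$ for each $\alpha$ in closed form. This leaves a piecewise linear function of one variable.

**Lemma 3.2** *Given the vertices sorted by weight, $\max_{s\in S}R_v^s(x,y)$ can be computed in $O(n)$ time.*

**Proof** By Lemma 3.1 we may take $s=s(\alpha,\beta)$, so that (4) and (5) are equalities. In particular, $p_u=(\alpha-a_u)_+$. In place of $\beta$ we use $\gamma=p_v+\beta$, the excess of $P[y,v]$. For a given $\alpha$ it ranges over $[p_v,p_v+B]\subseteq[0,A+B]$. Define

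$$
\begin{aligned}
g(\alpha)&=\max_{u\in V}w_u(d_u+p_u),\\
h(\gamma)&=\max\{w_u(d_u-b_u+\gamma): u\in V^+,\ a_u=a_v\},\\
k(\alpha)&=w_v\bigl(d^-(x,v)+\alpha-2p_v\bigr)+\sum_{u\in V}w_u\bigl(d^-(x,u)-d_u+\alpha-2p_u\bigr).
\end{aligned}
$$

The function $h$ is a maximum of lines with positive slopes, including the line for $u=v$. So it is a convex increasing bijection of $\mathbb R$. Also $h(p_v)\le g(\alpha)$, since $b_u\ge0$.

By (5), $w_ud^s(y,u)$ is the larger of $w_u(d_u+p_u)$ and $w_u(d_u+p_u+\beta-b_u)$. The second term can exceed the first only if $w_u>0$ and $b_u<B$. In that case $P[y,u]$ enters $Q$, so $a_u=a_v$. Whenever $a_u=a_v$, the second term equals $w_u(d_u-b_u+\gamma)$. Hence $f_c(y,s)=\max\{g(\alpha),h(\gamma)\}$, and (2) and (5) give

$$
R_v^s(x,y)=k(\alpha)+w_v\gamma-\max\{g(\alpha),h(\gamma)\}. \tag{6}
$$

Let $\gamma^*$ maximize the concave function $w_v\gamma-h(\gamma)$ on $[0,A+B]$, and fix $\alpha$. For $\gamma\le h^{-1}(g(\alpha))$, expression (6) increases with $\gamma$. For larger $\gamma$ it equals $k(\alpha)+w_v\gamma-h(\gamma)$. On $[0,A+B]$ it is therefore non-decreasing up to the point $\max\{\gamma^*,h^{-1}(g(\alpha))\}$ and non-increasing afterwards. This point is at least $p_v$, because $h(p_v)\le g(\alpha)$. So a best feasible value of $\gamma$ is

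$$
\gamma(\alpha)=\min\Bigl\{p_v+B,\ \max\bigl\{\gamma^*,\,h^{-1}(g(\alpha))\bigr\}\Bigr\}. \tag{7}
$$

It remains to count operations. We store a piecewise linear function as the ordered list of its pieces. Traversals of $T$ give all $d_u$, $d^-(x,u)$, $a_u$ and $b_u$ in $O(n)$ time. The breakpoints of $k$ are among the $a_u$. Grouping the vertices by where they attach to $P$ lists these numbers in order, so $k$ is found in $O(n)$ time.

The functions $g$ and $h$ are upper envelopes of $O(n)$ lines whose slopes, $0$ or $w_u$, are already sorted. The usual stack scan, which inserts and deletes each line at most once, finds them in $O(n)$ time. From $h$ we read off $h^{-1}$ and $\gamma^*$.

The sum, difference, maximum or minimum of two functions with $O(n)$ pieces has $O(n)$ pieces, and is found in $O(n)$ time by merging the lists. The same holds for a composition whose inner function is non-decreasing, as $g(\alpha)$ and $\gamma(\alpha)$ are. A constant number of merges thus gives (7), and then (6) with $\gamma=\gamma(\alpha)$, as functions of $\alpha\in[0,A]$. The maximum of the latter is attained at an endpoint or at one of its $O(n)$ breakpoints. □

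### 3.3 Finding a robust vertex centdian

A witness for $x$ shows on which side of $x$ a better vertex can lie.

**Lemma 3.3** *Let $R(x)>0$ and let $y$ be a witness for $x$. Then $R(z)\ge R(x)$ for every vertex $z$ outside the component of $T-x$ that contains $y$.*

**Proof** Choose $s$ with $f(x,s)-f(y,s)=R(x)>0$. The path from $y$ to $z$ passes through $x$. For a vertex of this path at distance $t$ from $y$ under $s$, the distance to $u$ has the form $c_u+|t-t_u|$, with $c_u$ and $t_u$ independent of $t$. So along the path, $f(\cdot,s)$ is a convex function of $t$. Since $f(x,s)>f(y,s)$, convexity gives $f(z,s)\ge f(x,s)$. Hence $R(z)\ge f(z,s)-f(y,s)\ge R(x)$. □

**Theorem 3.4** *On a tree with $n$ vertices, fixed non-negative vertex weights and interval edge lengths, a robust vertex centdian and its maximum regret can be computed in $O(n^3\log n)$ time.*

**Proof** Sort the weights once. For any vertex $x$, formula (3) and at most $n^2$ applications of Lemma 3.2 give $R(x)$ and a witness in $O(n^3)$ time.

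Maintain a subtree $C$ of candidates, initially $T$. While $C$ is non-empty, take a centroid $x$ of $C$, that is, a vertex such that every component of $C-x$ has at most $|C|/2$ vertices. One is found in linear time by rooting $C$ and taking a deepest vertex whose subtree has more than $|C|/2$ vertices.

Compute $R(x)$ and a witness $y$ in the whole tree $T$. If $R(x)=0$, then $x$ is optimal and we stop. Otherwise, replace $C$ by its intersection with the component of $T-x$ containing $y$. This intersection is empty or a component of $C-x$, so there are at most $\lfloor\log_2n\rfloor+1$ rounds.

By Lemma 3.3, no vertex discarded in a round is better than the centroid of that round. Hence the best of the evaluated centroids is optimal, and the total time is $O(n^3\log n)$. □

**Remark 3.5** Lengths inside the intervals cannot be avoided. Take the path $v_1v_2v_3$ with weights $1,1,2$. Let the edge $v_1v_2$ have length $6$ and the edge $v_2v_3$ have length $t\in[1,8]$. Then

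$$
f(v_1,t)=30+4t,\qquad f(v_2,t)=6+2t+\max\{6,2t\},\qquad f(v_3,t)=12+3t .
$$

The regret of $v_1$ is at least $19$ in every scenario, and $f(v_3,t)-f(v_2,t)=\min\{t,6-t\}$. So $R(v_2)=2$, attained at $t=8$, and $R(v_3)=3$, attained only at $t=3$. The unique robust solution is $v_2$. If only $t\in\{1,8\}$ were examined, $v_3$ would appear to have maximum regret $1$ and would be chosen instead.

## 4 Conclusions

We have given an elementary proof that the minmax regret vertex centdian problem on a tree with fixed non-negative weights and interval edge lengths is solvable in $O(n^3\log n)$ time. The bound is the product of $O(\log n)$ centroids, at most $n^2$ pairs $(y,v)$ for each centroid, and $O(n)$ work for each pair. The proof needs no conversion to a binary tree and no assumption on how the weights are arranged in the tree.
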